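# The Optimal Rank of Autoregressive Tensor Models for Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question about low-rank autoregressive models is how large their rank must be. Lee, Warrington, Glaser and Linderman showed that a switching autoregressive low-rank tensor (SALT) model of CP rank $n+3m$ approximates a stable linear dynamical system whose Kalman predictor has $n$ real eigenvalues and $m$ complex pairs. Their experiments suggested that less might suffice. In this paper, we determine the optimal rank for almost every system with at least as many observed as latent dimensions. It is exactly $n+3m$: every smaller rank leaves an error that no number of lags can remove. For fully observed systems with a diagonalizable predictor in which every eigenvalue has multiplicity $k$, the optimal rank falls to exactly $n+2m+m/k$. We also show that a fixed number of discrete states cannot compensate for missing rank in log-likelihood. The main step is a new lower bound on real border rank. In particular, $n$ real and $m$ complex multiplications require $n+3m$ real multiplications even in an approximate bilinear algorithm.

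## 1 Introduction

Many time series are described well by a few latent modes that decay or oscillate. A linear dynamical system (LDS) represents these modes explicitly. A vector autoregression represents them through a tensor of coefficients, indexed by output, input and lag. SALT models [1] constrain this tensor to have low rank and let it switch with a discrete state. The rank controls the number of parameters, so it matters how small it can be.

Proposition 1 of Lee et al. [1] gives a sufficient condition. Suppose the steady-state Kalman predictor has $n$ real eigenvalues, $m$ complex conjugate pairs and spectral radius $\lambda_{\max}$. Then $L$ lags and CP rank $n+3m$, or Tucker rank $n+2m$, give error $O(\lambda_{\max}^L)$. The CP model thus pays one extra term for each oscillation. In their simulation, however, CP rank $n+2m$ already matched the held-out likelihood of the true system.

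Classical lower bounds on tensor rank cannot decide whether the extra terms are needed. An autoregression only has to approximate the predictor, and a limit of rank-$r$ tensors can have rank greater than $r$ [2]. The relevant quantity is *border rank*, which is not additive over independent blocks [3]. Several oscillations could therefore conceivably share one extra term.

We show that oscillations with the same eigenvalue can share an extra term, and that no sharing is possible when all eigenvalues are distinct. This lowers the rank in [1] whenever a complex eigenvalue is repeated, and makes the sufficient condition necessary for generic systems (Proposition 1). The idea behind the lower bound is to divide the terms of an approximate decomposition *fractionally* among the three modes of the tensor, and then to average over divisions.

## 2 Background

This section fixes notation and recalls the objects that we compare.

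**Notation.** We write $[r]=\{1,\dots,r\}$. Norms are Euclidean or Frobenius unless marked otherwise. A three-way tensor is identified with its trilinear form. All decompositions are real.

**Tensor decompositions.** The *CP rank* of a tensor is the least number of outer products $u\circ v\circ w$ that sum to it. Equivalently, it is the least number of rank-one matrices whose span contains every frontal slice. The *border rank* is the least $r$ such that the tensor is a Euclidean limit of tensors of CP rank at most $r$. Applying a linear map to each mode increases neither quantity.

**Linear dynamical systems.** Let
$$x_t=Ax_{t-1}+b+\epsilon_t,\qquad y_t=Cx_t+d+\epsilon'_t,$$
with $x_t\in\mathbb R^D$, $y_t\in\mathbb R^N$, and independent centered Gaussian noises of covariances $Q\succeq0$ and $R\succ0$. The system is *stable* if $A$ has spectral radius less than one. We then take it to be stationary, with output mean $\bar y$.

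Let $\Sigma$ be the steady-state predictive covariance of the state, and put
$$K=\Sigma C^\top(C\Sigma C^\top+R)^{-1},\qquad \Gamma=A(I-KC).$$
The spectral radius $\lambda_{\max}$ of $\Gamma$ is less than one [4, Theorem 3.3.3], and the Kalman recursion gives
$$\hat y_t=\mathbb E[y_t\mid y_{<t}]=\bar y+\sum_{l\ge1}\Phi_l(y_{t-l}-\bar y),\qquad \Phi_l=C\,\Gamma^{l-1}AK. \tag{1}$$
We call the system *fully observed* if $C$ and $AK$ both have rank $D$. This holds whenever $C$ is injective, $A$ is invertible and $Q\succ0$.

**SALT models.** A single-state CP-SALT model of order $L$ and rank $r$ predicts
$$\tilde y_t=b'+\sum_{l=1}^L\Psi_l\,y_{t-l},$$
where the tensor with slices $\Psi_1,\dots,\Psi_L$ has CP rank at most $r$. This is the model used in Proposition 1 of [1]. An $H$-state model has $H$ such predictors, each with its own Gaussian noise covariance, and a hidden Markov chain chooses among them.

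## 3 The Rank Needed to Approximate a Linear Dynamical System

We first state the result for a single discrete state, then allow switching, and finally give the tensor inequality behind both.

### 3.1 Optimal Rank and Optimal Rate

Define
$$\mathcal E(L,r)=\inf\big(\mathbb E\|\hat y_t-\tilde y_t\|^2\big)^{1/2},$$
where the infimum is over single-state models of order $L$ and rank $r$. The *optimal rank* $r^\star$ is the least $r$ for which $\mathcal E(L,r)\to0$ as $L\to\infty$. We use the following spectral data of $\Gamma$:

- $n$ and $m$ count its real eigenvalues and non-real conjugate pairs, with multiplicity, so $D=n+2m$.
- $\mu\le m$ counts the non-real conjugate pairs of roots of its *minimal* polynomial, with multiplicity. For diagonalizable $\Gamma$, this is the number of distinct pairs.
- $k$ is the largest multiplicity of an eigenvalue.
- $s$ is the largest size of a Jordan block whose eigenvalue has modulus $\lambda_{\max}$.

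**Proposition 1 (Optimal Rank of Tensor Autoregressions for Stable Systems).** *Consider a stable LDS.*

*(a) If $r\ge n+2m+\mu$, then $\mathcal E(L,r)=O(L^{s-1}\lambda_{\max}^L)$.*

*(b) If the system is fully observed and $\Gamma$ is diagonalizable, there is $\delta>0$ such that $\mathcal E(L,r)\ge\delta$ for every $L$ and every $r<n+2m+m/k$.*

*(c) If the system is fully observed, then $\mathcal E(L,r)=\Omega(L^{s-1}\lambda_{\max}^L)$, uniformly in $r$.*

*In particular, under the hypotheses of (b), if every non-real eigenvalue has multiplicity $k$, then*
$$r^\star=n+2m+m/k,$$
*and the error at this rank is $\Theta(\lambda_{\max}^L)$. For distinct eigenvalues, $r^\star=n+3m$.*

*Proof sketch.* The complete argument is in Appendix B. Prediction error is comparable to the distance between coefficient sequences, so the tail of (1) determines the rate. For (a), a small perturbation lets all copies of a complex pair use a single extra term. For (b), linear maps carry the first $D$ lags to a direct sum of real and complex blocks, and Proposition 3 below applies. ∎

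The same statements hold for the worst-case error over bounded observation sequences, which is the setting of the proof in [1].

### 3.2 Additional Discrete States

A switching model can combine several low-rank predictors, so one might hope to trade rank for states. No fixed number of states achieves this in log-likelihood.

**Proposition 2 (Switching Does Not Replace Rank).** *Assume the hypotheses of Proposition 1(b). For each $H$ there is $\delta_H>0$ such that every $H$-state CP-SALT model of rank $r<n+2m+m/k$, of any order, satisfies*
$$\mathbb E\,\mathrm{KL}\big(p_{\rm LDS}(y_t\mid y_{<t})\,\big\|\,p_{\rm SALT}(y_t\mid y_{<t})\big)\ge\delta_H .$$

*Proof sketch.* With probability at least one half, all $H$ predictors miss $\hat y_t$ by a fixed distance. A mixture of $H$ Gaussians with such means is bounded away from the true predictive law. Appendix C gives the details. ∎

### 3.3 Border Rank of Real and Complex Blocks

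An eigenvalue of multiplicity $\kappa$ contributes one of two real trilinear forms:
$$\mathscr R_\kappa(u,v,w)=w\,u^\top v\quad\text{on }\mathbb R^\kappa\times\mathbb R^\kappa\times\mathbb R,$$
$$\mathscr C_\kappa(u,v,w)=\operatorname{Re}(w\,u^\top v)\quad\text{on }\mathbb C^\kappa\times\mathbb C^\kappa\times\mathbb C .$$
In the second form, the complex spaces are regarded as real vector spaces.

**Proposition 3 (Border Rank of a Direct Sum of Blocks).** *Let $\mathscr T=\bigoplus_i\mathscr T_i$ be a finite direct sum of blocks $\mathscr R_\kappa$ and $\mathscr C_\kappa$, whose sizes $\kappa$ may vary but are at most $k$. Put $\pi_i=\kappa$ for a block $\mathscr R_\kappa$, and $\pi_i=2\kappa+\kappa/k$ for a block $\mathscr C_\kappa$. Then $\mathscr T$ has border rank at least $\sum_i\pi_i$.*

Since $\mathscr C_1$ has CP rank three, the case $k=1$ shows that multiplication in $\mathbb R^n\times\mathbb C^m$ has real border rank exactly $n+3m$.

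*Proof sketch.* Assign each term of an approximate decomposition to one of the three modes, and annihilate it by a linear constraint in that mode. The restricted tensor is zero, so each block must have lost enough dimensions. A linear program extends this to assigning a fraction $\tau_\nu$ of every term to mode $\nu$. Matroid arguments show that the losses increase with $\tau_\nu$ and still obey a parity constraint on complex blocks. After averaging over the fractions, block $i$ loses at least $\pi_i$ dimensions, while the total loss equals the number of terms. The full proof is in Appendix A. ∎

## 4 Related Work

**Autoregressive approximation of linear systems.** The closest work is that of Lee et al. [1]. We take from them the use of (1) and of real modal coordinates, and the rank $n+3m$ construction. They give no lower bound. Comparing finite and infinite predictors through coefficient tails is classical [5], and the rates in Proposition 1 are routine once the rank is settled.

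**Exact rank of commutative algebras.** Winograd [6] and Fiduccia and Zalcstein [7] determined the exact rank of multiplication modulo a polynomial. It is $n+3m$ for $\mathbb R^n\times\mathbb C^m$, in agreement with the Alder–Strassen bound [8]. Li [9] recently proved additivity of exact rank for real Hankel summands, and Biaggi, Draisma and Eggleston [10] found the real subrank of $\mathbb C^m$. These results do not exclude approximation by fewer terms.

**Border rank.** Real border rank three for one complex multiplication is well known [2]. Spiizer [11] studies algorithms for several complex multiplications, including a determinant argument against approximate bilinear algorithms with only $2m$ products. To our knowledge, the value $n+3m$ for general $m$ is new. Bounds that remain valid over $\mathbb C$, such as the Kruskal-type theorem of Blomenhofer and Lovitz [12], cannot give it, because the complex rank is only $n+2m$. Our upper bound for repeated eigenvalues uses the companion-matrix construction for pencils of Ja'Ja' [13]; see also ten Berge and Kiers [14].

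**Substitution and discrete convexity.** Annihilating terms and passing to a limit is the border substitution method of Bläser and Lysikov [15] and Landsberg and Michałek [16]. Restricting all three modes at once is the viewpoint of slice rank [17], for which Derksen [18] gave a fractional analogue. We combine these ideas with valuated matroids [19, 20] and matroid intersection [21]. The coupling of uniform variables with constant sum in Appendix A is known from Blotto games [22] and joint mixability [23].

## 5 Results

We now apply Proposition 1 to generic systems and to two explicit families.

### 5.1 Almost Every System Needs Rank $n+3m$

Fix $N\ge D$. The parameters $(A,C,Q,R)$ with $A$ stable and $Q,R\succ0$ form a connected open set. On this set $\Sigma$ is real analytic by the implicit function theorem, since the Riccati equation has the invertible derivative $X\mapsto X-\Gamma X\Gamma^\top$. The discriminant of the characteristic polynomial of $\Gamma$ is therefore analytic. It is not identically zero, because $\Gamma=A$ when $C=0$.

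Thus almost every system has distinct eigenvalues. Almost every system is also fully observed. Hence **$r^\star=n+3m$ for almost every stable LDS with $N\ge D$.**

The simulation in [1, Section 5.1] has $n=1$, $m=3$ and $N=20$. For a generic system of this kind, CP ranks 7, 8 and 9 all leave a positive likelihood gap, although the gap may be too small to see on a finite test set.

### 5.2 Repeated Oscillations Need Less

Take any $A$ of operator norm less than one, and set $C=R=I$ and $Q=I-AA^\top/2$. Then $\Sigma=I$ solves the Riccati equation, so $K=I/2$ and $\Gamma=A/2$.

Let $A$ consist of $k$ copies of a $2p\times2p$ matrix with $p$ distinct non-real pairs. The bound in [1] is $3kp=\tfrac32D$, whereas
$$r^\star=(2k+1)p=\Big(1+\frac1{2k}\Big)D.$$

### 5.3 Jordan Blocks Slow the Rate

In the same family, take $A=\begin{pmatrix}1/2&1/4\\0&1/2\end{pmatrix}$. Then $\mathcal E(L,r)=\Theta(L\,4^{-L})$ for every $r\ge2$. The rate $O(\lambda_{\max}^L)$ therefore needs a hypothesis such as diagonalizability, which the proof in [1] uses implicitly.

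## 6 Discussion

We have found the exact CP rank at which a tensor autoregression can approximate a generic LDS with $N\ge D$. At that rank, the error decays at the same rate as for an unconstrained autoregression. Below it, neither more lags nor a fixed number of discrete states closes the likelihood gap.

Several questions remain. For unequal multiplicities, we obtain only $D+\lceil m/k\rceil\le r^\star\le D+\mu$. The rank lower bound does not cover $N<D$ or non-diagonalizable $\Gamma$, and its constant $\delta$ is not explicit. Finally, the savings for repeated eigenvalues use factors that grow as the error shrinks, so they may be hard to realize under regularization.

## References

[1] H. D. Lee, A. Warrington, J. I. Glaser and S. W. Linderman. Switching autoregressive low-rank tensor models. arXiv:2306.03291, 2023.

[2] V. de Silva and L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.* 30, 2008.

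[3] A. Schönhage. Partial and total matrix multiplication. *SIAM J. Comput.* 10, 1981.

[4] M. H. A. Davis and R. B. Vinter. *Stochastic Modelling and Control*. Chapman and Hall, 1985.

[5] G. Baxter. An asymptotic result for the finite predictor. *Math. Scand.* 10, 1962.

[6] S. Winograd. Some bilinear forms whose multiplicative complexity depends on the field of constants. *Math. Systems Theory* 10, 1977.

[7] C. M. Fiduccia and Y. Zalcstein. Algebras having linear multiplicative complexities. *J. ACM* 24, 1977.

[8] A. Alder and V. Strassen. On the algorithmic complexity of associative algebras. *Theoret. Comput. Sci.* 15, 1981.

[9] J. Li. Rank additivity and Comon's conjecture for real Hankel tensors. arXiv:2611.13823, 2026.

[10] B. Biaggi, J. Draisma and S. Eggleston. Real subrank of order-three tensors. arXiv:2503.17273, 2025.

[11] Y. Spiizer. Partial homogenization and the structure of optimal algebraic algorithms. arXiv:2611.23622, 2026.

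[12] A. Taveira Blomenhofer and B. Lovitz. Border rank=rank for Kruskal tensors and a Kruskal's theorem for skew decompositions. arXiv:2608.21562, 2026.

[13] J. Ja'Ja'. Optimal evaluation of pairs of bilinear forms. *SIAM J. Comput.* 8, 1979.

[14] J. M. F. ten Berge and H. A. L. Kiers. Simplicity of core arrays in three-way principal component analysis and the typical rank of $p\times q\times2$ arrays. *Linear Algebra Appl.* 294, 1999.

[15] M. Bläser and V. Lysikov. On degeneration of tensors and algebras. arXiv:1606.04253, 2016.

[16] J. M. Landsberg and M. Michałek. A $2n^2-\log_2(n)-1$ lower bound for the border rank of matrix multiplication. *Int. Math. Res. Not.*, 2018.

[17] W. Sawin and T. Tao. Notes on the "slice rank" of tensors. Online notes, 2016.

[18] H. Derksen. The G-stable rank for tensors and the cap set problem. *Algebra Number Theory* 16, 2022.

[19] A. W. M. Dress and W. Wenzel. Valuated matroids. *Adv. Math.* 93, 1992.

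[20] K. Murota and A. Shioura. Extension of M-convexity and L-convexity to polyhedral convex functions. *Adv. Appl. Math.* 25, 2000. See also K. Murota, *Discrete Convex Analysis*, SIAM, 2003, Chapter 6.

[21] A. Schrijver. *Combinatorial Optimization*, Chapters 39–42. Springer, 2003.

[22] O. Gross and R. Wagner. A continuous Colonel Blotto game. RAND memorandum RM-408, 1950.

[23] B. Wang and R. Wang. Joint mixability. *Math. Oper. Res.* 41, 2016.

---

# Supplementary Materials

- **Appendix A:** Border Rank via Fractional Substitution.
- **Appendix B:** Optimal Approximation of a Linear Dynamical System.
- **Appendix C:** Models with Several Discrete States.

## A Border Rank via Fractional Substitution

We prove Proposition 3: if $\mathscr T=\bigoplus_i\mathscr T_i$ has border rank at most $r$, then $r\ge\sum_i\pi_i$. Throughout, $\nu\in\{1,2,3\}$ indexes the modes.

### A.1 Tools from matroid theory

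Take a matrix of full column rank over a field with a real non-Archimedean valuation. For a set $B$ of rows forming a square submatrix, let $\omega(B)$ be the valuation of its determinant. Call $B$ *admissible* if $\omega(B)<\infty$. The function $\omega$ is a valuated matroid [19].

For a vector $z$ indexed by the rows, let $\bar\omega(z)$ be the minimum of $\mathbb E\,\omega(B)$ over random admissible sets with $\Pr(j\in B)=z_j$ for all $j$. It is a piecewise linear convex function on a polytope. Write $e_j$ for the unit vectors. We use four published facts.

**(F1)** [19] For any real row weights $p_j$, the minimizers of $\omega(B)+\sum_{j\in B}p_j$ are the bases of a matroid.

**(F2)** [20] Suppose $\bar\omega(z)$ and $\bar\omega(z')$ are finite and $z_j>z'_j$. Then there is $j'$ with $z_{j'}<z'_{j'}$ such that, for all small $\alpha>0$,
$$\bar\omega\big(z-\alpha(e_j-e_{j'})\big)+\bar\omega\big(z'+\alpha(e_j-e_{j'})\big)\le\bar\omega(z)+\bar\omega(z').$$

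**(F3)** (Edmonds; see [21].) A point lying in the independent-set polytopes of two matroids is a convex combination of indicator vectors of common independent sets.

**(F4)** (Matroid union; see [21].) Given finitely many matroids, the unions of one independent set from each are the independent sets of a matroid.

### A.2 Preparing the decomposition

Let $\mathbb K$ be the field of Hahn series in a positive infinitesimal $\varepsilon$, with real coefficients and real exponents. The valuation of a series is its lowest exponent. On series of nonnegative valuation, taking the constant term is a ring homomorphism to $\mathbb R$. The series with rational exponents form a real closed subfield $\mathbb F$.

The assertion that $\mathscr T$ has rank-$r$ approximations of every positive accuracy is a first-order statement. By Tarski's transfer principle, it holds over $\mathbb F$. Taking accuracy $\varepsilon$ gives matrices $U_1,U_2,U_3$ over $\mathbb F$, each with $r$ rows, such that
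$$\mathscr T'(v_1,v_2,v_3)=\sum_{x\in[r]}(U_1v_1)_x(U_2v_2)_x(U_3v_3)_x \tag{2}$$
differs from $\mathscr T$ by entries of valuation at least 1. We modify this decomposition twice.

First, add to $\mathscr T$ a zero block of size $r\times r\times r$, and append the columns $\varepsilon^MI_r$ to each $U_\nu$. For a large integer $M$, the error still has valuation at least 1. Each $U_\nu$ now has independent rows. Let $E_\nu$ be its set of columns, and let $E_{\nu,i}$ be the columns belonging to block $i$. From now on, the zero block is included among the blocks.

Second, choose real numbers $\eta_i$ with $|\eta_i|<1/4$ which, together with 1, are linearly independent over $\mathbb Q$. Put $(c_1,c_2,c_3)=(1,1,-2)$, and multiply the columns $E_{\nu,i}$ of $U_\nu$ by $\varepsilon^{c_\nu\eta_i}$. This scaling fixes $\mathscr T$, and it changes the valuation of any entry by less than 1. Hence
$$\text{every entry of }\mathscr T'-\mathscr T\text{ has positive valuation.} \tag{3}$$

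Let $\omega_\nu$ be the valuated matroid of the stacked matrix $\binom{U_\nu}{I}$, whose rows are indexed by the disjoint union $[r]\cup E_\nu$. We write admissible sets as $B=S\cup F$, with $S\subseteq[r]$ and $F\subseteq E_\nu$. Here $S$ is a set of terms to annihilate, and $F$ is the set of coordinates that remain free. The determinant is, up to sign, the minor of $U_\nu$ on rows $S$ and columns $E_\nu\setminus F$. Therefore
$$|S|=|E_\nu\setminus F|,\qquad \omega_\nu(S\cup F)\in\mathbb Q+c_\nu\sum_i\eta_i\,|E_{\nu,i}\setminus F|. \tag{4}$$
Every $S\subseteq[r]$ occurs in an admissible set. Call an admissible set $S\cup F$ *optimal* if $F$ minimizes $\omega_\nu(S\cup\cdot)$.

### A.3 Annihilating every term

**Lemma 1.** *Let $S_\nu\cup F_\nu$ be optimal for $\nu=1,2,3$, and suppose $S_1\cup S_2\cup S_3=[r]$. Then each $\mathscr T_i$ vanishes on a product of three real subspaces of dimensions $|F_\nu\cap E_{\nu,i}|$.*

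*Proof.* Fix $\nu$, and write $B=S_\nu\cup F_\nu$. For $j\in F_\nu$, let $v_\nu^j\in\mathbb K^{E_\nu}$ be the unique vector that agrees with $e_j$ on $F_\nu$ and is annihilated by the rows $S_\nu$ of $U_\nu$. By Cramer's rule, its coordinate at $j'\notin F_\nu$ has valuation
$$\omega_\nu(B-j+j')-\omega_\nu(B).$$
This is nonnegative by optimality. If $j$ and $j'$ lie in different blocks, it is nonzero by (4) and the choice of the $\eta_i$.

The constant term $\bar v_\nu^j$ is therefore supported in the block of $j$. The vectors $\bar v_\nu^j$ are linearly independent, since they restrict to distinct unit vectors on $F_\nu$.

Every term of (2) vanishes at $(v_1^{j_1},v_2^{j_2},v_3^{j_3})$, because the sets $S_\nu$ cover $[r]$. Taking constant terms and using (3) gives $\mathscr T(\bar v_1^{j_1},\bar v_2^{j_2},\bar v_3^{j_3})=0$. The required subspaces are the spans of the $\bar v_\nu^j$ with $j\in F_\nu\cap E_{\nu,i}$. ∎

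### A.4 Annihilating a fraction of every term

For rational $\tau\in[0,1]$, consider the following linear program over distributions on admissible sets:
$$\text{minimize }\ \mathbb E\,\omega_\nu(S\cup F)\quad\text{subject to}\quad\Pr(x\in S)=\tau\ \text{ for all }x\in[r]. \tag{5}$$
It is feasible: take $S=[r]$ with probability $\tau$, and $S=\emptyset$ otherwise. At a minimizer, define the *loss* of block $i$ by
$$a_{\nu,i}(\tau)=\mathbb E\,|E_{\nu,i}\setminus F|.$$

**Lemma 2.** *The losses do not depend on the minimizer. They are nonnegative and nondecreasing in $\tau$, and*
$$\sum_i a_{\nu,i}(\tau)=r\tau. \tag{6}$$

*Proof.* The feasible polytope has rational vertices. By (4), the objective at a vertex lies in $\mathbb Q+c_\nu\sum_i\eta_ia_i$, where the $a_i$ are the rational losses of that vertex. Linear independence over $\mathbb Q$ forces all minimizing vertices, and hence all minimizers, to have the same losses. Nonnegativity is clear, and (6) follows from the first identity in (4).

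Now let $\tau>\tau'$. The marginal vectors of the minimizers of (5) are exactly the minimizers of $\bar\omega_\nu$ among vectors equal to $\tau$ on $[r]$. They form a compact set. Choose such vectors $z$ for $\tau$ and $z'$ for $\tau'$ with $\|z-z'\|_1$ as small as possible.

Suppose $z_j>z'_j$ for some $j\in E_\nu$. The index $j'$ supplied by (F2) cannot lie in $[r]$, since $\tau>\tau'$. The two exchanged vectors are therefore feasible for their respective problems. By the inequality in (F2), both are minimizers. They are closer together than $z$ and $z'$, a contradiction. Thus $z_j\le z'_j$ on $E_\nu$, which gives $a_{\nu,i}(\tau)\ge a_{\nu,i}(\tau')$. ∎

The next lemma uses the real structure of the complex blocks.

**Lemma 3.** *Let $\tau_1,\tau_2,\tau_3$ be nonnegative rationals with sum 1. Fix a block $i$, and write $a_\nu=a_{\nu,i}(\tau_\nu)$.*

*(i) If $\mathscr T_i=\mathscr R_\kappa$, then $a_3=1$ or $a_1+a_2+a_3\ge\kappa$.*

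*(ii) If $\mathscr T_i=\mathscr C_\kappa$, then at least one of the following holds:*
$$a_3=2,\qquad a_1+a_2+a_3\ge2\kappa+1,\qquad\lfloor a_1/2\rfloor+\lfloor a_2/2\rfloor\ge\kappa .$$

*Proof.* **Coupling the three modes.** Choose a minimizer of (5) for each pair $(\nu,\tau_\nu)$, with marginal vector $z_\nu$. By linear programming duality, there are weights $p_{\nu,x}$ such that this distribution is supported on the minimizers of
$$\omega_\nu(S\cup F)+\sum_{x\in S}p_{\nu,x}.$$
By (F1), these minimizers are the bases of a matroid $M_\nu$. Each of them is optimal, since the added weights depend only on $S$. Call a triple of bases $S_\nu\cup F_\nu$ of the $M_\nu$ *compatible* if $S_1,S_2,S_3$ partition $[r]$.

On disjoint copies of the three ground sets, consider two matroids. One is $M_1\oplus M_2\oplus M_3$. The other is the partition matroid that allows at most one of the three copies of each $x\in[r]$ and imposes no other constraint. Since $\sum_\nu\tau_\nu=1$, the vector $(z_1,z_2,z_3)$ lies in both independent-set polytopes. By (F3), it is the marginal vector of a random common independent set.

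The expected size of this set in part $\nu$ equals the rank of $M_\nu$, so that part is almost surely a basis. The expected number of copies of each $x$ is one, so almost surely there is exactly one. We thus obtain a random compatible triple with
$$a_\nu=|E_{\nu,i}|-\mathbb E\,|F_\nu\cap E_{\nu,i}|. \tag{7}$$

**A matroid on the block.** Form the union (F4) of $M_1,M_2,M_3$ on $[r]\cup E_1\cup E_2\cup E_3$, now with a single copy of $[r]$. Because a compatible triple exists, the bases of the union are exactly the disjoint unions of three bases. Those containing $[r]$ come precisely from compatible triples. After contracting $[r]$, the sets $F_1\cup F_2\cup F_3$ of compatible triples are therefore the bases of a matroid. Let $\mathcal N$ be its restriction to $E_{1,i}\cup E_{2,i}\cup E_{3,i}$.

The *type* $(f_1,f_2,f_3)$ of a set records its number of elements in each mode. We have shown two things:

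- By Lemma 1, if an independent set of $\mathcal N$ has type $f$, then $\mathscr T_i$ vanishes on a product of subspaces of dimensions $f_1,f_2,f_3$.
- By (7), $(|E_{\nu,i}|-a_\nu)_\nu$ is an average of types of independent sets of $\mathcal N$.

If no independent set of $\mathcal N$ meets mode 3, then $a_3=|E_{3,i}|$. This is the first alternative in both (i) and (ii). So assume that some basis of $\mathcal N$ has $f_3\ge1$.

**Real blocks.** For $w\ne0$, the pairing $w\,u^\top v$ is nondegenerate. Hence $f_3=1$ implies $f_1+f_2\le\kappa$, and $\mathcal N$ has rank at most $\kappa+1$. Its ground set has $2\kappa+1$ elements, so $a_1+a_2+a_3\ge\kappa$.

**Complex blocks.** For $w\ne0$, the real pairing $\operatorname{Re}(w\,u^\top v)$ is nondegenerate. Hence $f_3\ge1$ implies $f_1+f_2\le2\kappa$, and $\mathcal N$ has rank at most $2\kappa+2$. Its ground set has $4\kappa+2$ elements. If the rank is at most $2\kappa+1$, we get $a_1+a_2+a_3\ge2\kappa+1$.

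Suppose the rank is $2\kappa+2$. Every basis meeting mode 3 then has $f_3=2$ and $f_1+f_2=2\kappa$. When $f_3=2$, the complex pairing $u^\top v$ vanishes on the first two subspaces, and hence on their complex spans. This gives $\lceil f_1/2\rceil+\lceil f_2/2\rceil\le\kappa$, so $f_1$ and $f_2$ are even.

Exchange one element of such a basis to obtain another basis. The new basis still meets mode 3, so its three counts are again even. Each count changed by at most one, so the type did not change. Any two bases of a matroid are joined by single exchanges. All bases therefore have one type $(2q,\,2\kappa-2q,\,2)$. It follows that $a_1\ge2\kappa-2q$ and $a_2\ge2q$, which gives the third alternative. ∎

### A.5 Averaging

By Lemma 2, each loss is $r$-Lipschitz and vanishes at zero. Extend it continuously to $[0,1]$. Monotonicity and (6) are preserved. Set
$$\ell_1=\ell_2=\frac{2k}{2k+1},\qquad\ell_3=\frac2{2k+1},\qquad\text{so that }\ \ell_1+\ell_2+\ell_3=2.$$

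**Lemma 4.** *Every nonzero block satisfies*
$$\sum_\nu\frac1{\ell_\nu}\int_0^{\ell_\nu}a_{\nu,i}(\tau)\,d\tau\ \ge\ \pi_i .$$

*Proof.* We drop the index $i$.

**Uniform variables with constant sum.** If $b_1,b_2,b_3>0$ satisfy the triangle inequalities, there are random variables $\beta_\nu$, uniform on $[0,b_\nu]$, whose sum is always $(b_1+b_2+b_3)/2$. To construct them, take vectors $g_\nu\in\mathbb R^3$ of lengths $b_\nu/2$ with sum zero. Let $Z$ be uniform on the unit sphere, and put $\beta_\nu=b_\nu/2+g_\nu^\top Z$. Each $\beta_\nu$ is uniform by Archimedes' theorem.

**Random levels.** We construct $\alpha_\nu$, uniform on $[0,\pi\ell_\nu]$, with $\alpha_1+\alpha_2+\alpha_3=\pi$ and with the following property:
$$\text{no rationals }\tau_\nu\ge0\text{ with sum 1 satisfy }a_\nu(\tau_\nu)<\alpha_\nu\text{ for all three }\nu. \tag{8}$$

For $\mathscr R_\kappa$, use the coupling above with $b_\nu=\kappa\ell_\nu$. Then $\alpha_3\le2\kappa/(2k+1)<1$ and $\sum_\nu\alpha_\nu=\kappa$. So (8) follows from Lemma 3(i).

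For $\mathscr C_\kappa$, take $\beta$ with $(b_1,b_2,b_3)=(2,2,2\kappa/k)$. Independently, take $q$ uniform on $\{0,\dots,\kappa-1\}$. Put
$$\alpha_1=2q+\beta_1,\qquad\alpha_2=2(\kappa-1-q)+\beta_2,\qquad\alpha_3=\beta_3.$$
The marginals are as required, because $\pi\ell_1=\pi\ell_2=2\kappa$ and $\pi\ell_3=2\kappa/k$. The sum is $2\kappa+\kappa/k=\pi$. If $a_\nu<\alpha_\nu$ for all $\nu$, then
$$a_3<2,\qquad a_1+a_2+a_3<2\kappa+1,\qquad\lfloor a_1/2\rfloor+\lfloor a_2/2\rfloor\le q+(\kappa-1-q)<\kappa.$$
This contradicts Lemma 3(ii), so (8) holds.

**Integration.** For $\alpha>0$, let
$$\theta_\nu(\alpha)=\sup\{\tau\in[0,\ell_\nu]:a_\nu(\tau)<\alpha\}.$$
This is positive, by continuity. Almost surely, $\sum_\nu\theta_\nu(\alpha_\nu)\le1$. Otherwise we could choose nonnegative rationals $\tau_\nu<\theta_\nu(\alpha_\nu)$ with sum 1, and monotonicity would contradict (8).

Integrating over level sets gives
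$$\int_0^{\ell_\nu}a_\nu(\tau)\,d\tau\ \ge\ \int_0^{\pi\ell_\nu}\big(\ell_\nu-\theta_\nu(\alpha)\big)\,d\alpha=\pi\ell_\nu\big(\ell_\nu-\mathbb E\,\theta_\nu(\alpha_\nu)\big).$$
Divide by $\ell_\nu$ and sum over $\nu$. The result is at least $\pi(2-1)=\pi$. ∎

**Proof of Proposition 3.** The zero block has nonnegative losses. Summing Lemma 4 over the other blocks and using (6) gives
$$\sum_i\pi_i\ \le\ \sum_\nu\frac1{\ell_\nu}\int_0^{\ell_\nu}r\tau\,d\tau=\frac r2(\ell_1+\ell_2+\ell_3)=r.\qquad∎$$

## B Optimal Approximation of a Linear Dynamical System

We now prove the three parts of Proposition 1.

**From predictions to coefficients.** The spectral density of $y_t$ is
$$C(\zeta I-A)^{-1}Q(\zeta I-A)^{-*}C^\top+R,\qquad|\zeta|=1.$$
Since $A$ is stable and $R\succ0$, it lies between $c_-I$ and $c_+I$ for some constants $c_\pm>0$. Put $\Psi_l=0$ for $l>L$. Parseval's identity gives
$$c_-\sum_{l\ge1}\|\Phi_l-\Psi_l\|^2\ \le\ \operatorname{tr}\operatorname{Cov}(\hat y_t-\tilde y_t)\ \le\ c_+\sum_{l\ge1}\|\Phi_l-\Psi_l\|^2. \tag{9}$$
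The mean squared error is at least the middle term. It equals that term when the bias $b'$ is chosen to match the means.

**The tail.** If $\lambda_{\max}>0$, the Jordan form gives $\|\Gamma^l\|=\Theta(l^{s-1}\lambda_{\max}^l)$. Hence
$$\Big(\sum_{l>L}\|\Phi_l\|^2\Big)^{1/2}=O(L^{s-1}\lambda_{\max}^L). \tag{10}$$
If $\lambda_{\max}=0$, the tail is zero for $L\ge D$.

For a fully observed system, $C$ has a left inverse and $AK$ has a right inverse. So $\|\Phi_{L+1}\|$ is at least a constant multiple of $\|\Gamma^L\|$. Since $\Psi_{L+1}=0$ for every order-$L$ model, (9) proves part (c).

**The upper bound on rank.** By (9) and (10), part (a) follows if the tensor with slices $\Phi_1,\dots,\Phi_L$ has border rank at most $D+\mu$ for every $L$. It suffices to show this for the slices $I,\Gamma,\dots,\Gamma^{L-1}$.

Suppose first that $\Gamma$ is diagonalizable, and use real modal coordinates. The real eigenvalues need $n$ rank-one matrices. On the space belonging to a non-real pair of multiplicity $\kappa$, every power of $\Gamma$ is a real combination of $I_{2\kappa}$ and
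$$J=I_\kappa\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

In these combinations, replace $J$ by an arbitrarily close real matrix $J'$ with distinct eigenvalues. Then $J'$ is similar over $\mathbb R$ to a companion matrix. Changing the coefficient column turns that matrix into the companion matrix of a polynomial with $2\kappa$ distinct real roots. Thus $J'=J''+X$, where $X$ has rank at most one and $J''$ has distinct real eigenvalues. The $2\kappa$ rank-one spectral projectors of $J''$, together with $X$, span a space containing $I_{2\kappa}$ and $J'$.

Each distinct pair therefore needs at most $2\kappa+1$ terms in an approximation. The total is $n+2m+\mu$.

For general $\Gamma$, use the real Jordan form. In each Jordan block, add $j\eta$ to the $j$-th diagonal entry, or $j\eta I_2$ to the $j$-th diagonal $2\times2$ block in the non-real case. For small $\eta>0$, the perturbed matrix is diagonalizable. A non-real pair whose largest Jordan block has size $h$ produces $h$ distinct pairs, so there are $\mu$ distinct pairs in all. The preceding argument bounds the border rank of the perturbed tensor by $D+\mu$. Letting $\eta\to0$ proves (a).

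**The lower bound on rank.** Assume the hypotheses of (b). The one-sided inverses of $C$ and $AK$ carry the tensor with slices $\Phi_1,\dots,\Phi_D$ to the trilinear form
$$(u,v,f)\mapsto u^\top f(\Gamma)v,$$
where $f$ ranges over real polynomials of degree less than $D$.

Decompose $\mathbb R^D$ into a space $\mathbb R^\kappa$ for each distinct real eigenvalue and a space $\mathbb C^\kappa$ for each distinct non-real pair, so that $\Gamma$ acts on each by a scalar. Identify the real dual of $\mathbb C^\kappa$ with $\mathbb C^\kappa$ through $\operatorname{Re}(u^\top v)$. By Lagrange interpolation, $f$ can take arbitrary real values at the real eigenvalues and arbitrary complex values at one member of each pair. It can be chosen to depend linearly on those values.

We obtain linear maps on the three modes that carry $(\Phi_1,\dots,\Phi_D)$ to a tensor $\mathscr T$ as in Proposition 3, with one block for each distinct real eigenvalue or non-real pair. Call the resulting map on tensors $\Lambda$. For this tensor,
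$$\sum_i\pi_i=n+2m+m/k.$$

By Proposition 3, $\mathscr T$ has positive distance $\delta_0$ from the tensors of CP rank less than $n+2m+m/k$. Take any model of such a rank and of any order. The tensor $\Lambda(\Psi_1,\dots,\Psi_D)$ has no greater CP rank, so
$$\Big(\sum_{l=1}^D\|\Phi_l-\Psi_l\|^2\Big)^{1/2}\ge\frac{\delta_0}{\|\Lambda\|_{\rm op}}.$$
By (9), part (b) holds with $\delta=\sqrt{c_-}\,\delta_0/\|\Lambda\|_{\rm op}$.

If $\Gamma$ is diagonalizable and every non-real eigenvalue has multiplicity $k$, then $s=1$ and $\mu=m/k$. The bounds meet, which gives the last assertions of the proposition. ∎

**Bounded observations.** With the best bias, the worst-case $\ell_\infty$ error over sequences with $\|y_t\|_\infty\le1$ is comparable to $\sum_l\|\Phi_l-\Psi_l\|$, with constants depending only on $N$. The unsquared tail $\sum_{l>L}\|\Phi_l\|$ has the same order as in (10). The proof therefore applies to this error as well.

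## C Models with Several Discrete States

We prove Proposition 2. The true predictive law is $\mathcal N(\hat y_t,V)$, where $V=C\Sigma C^\top+R$. The SALT predictive law is a mixture of $H$ Gaussians with means $\tilde y_t^{(h)}$ and weights that depend on the past. We allow these weights to be arbitrary.

**All predictors miss together.** Each $\tilde y_t^{(h)}$ is a single-state predictor, so Proposition 1(b) applies to it. Put $\rho=\delta/\sqrt N$. Some coordinate $X$ of the Gaussian vector $\tilde y_t^{(h)}-\hat y_t$ then has $\mathbb EX^2\ge\rho^2$.

If the standard deviation of $X$ is at least $\rho/2$, its density is at most $1/\rho$ everywhere. Otherwise its mean has distance at least $\rho/2$ from $[-\rho/4,\rho/4]$. A Gaussian density at distance $u$ from its mean is at most $1/(u\sqrt{2\pi e})$, so the bound $1/\rho$ again holds on this interval. If the variance is zero, the interval has probability zero.

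With $\eta=\rho/(4H)$, we get $\Pr(|X|<\eta)\le1/(2H)$. By a union bound, with probability at least $1/2$,
$$\|\tilde y_t^{(h)}-\hat y_t\|\ge\eta\quad\text{for all }h. \tag{11}$$

**Such mixtures stay away from the truth.** Let $\gamma$ be the infimum of the total variation distance between $\mathcal N(0,V)$ and mixtures of $H$ Gaussians whose means all have norm at least $\eta$. We claim that $\gamma>0$.

Otherwise, take a sequence of such mixtures converging to $\mathcal N(0,V)$, and pass to a subsequence on which the weights converge. The sequence is tight. Hence each component with positive limiting weight is tight, and so has bounded mean and covariance. Passing to a further subsequence expresses $\mathcal N(0,V)$ as a finite mixture of possibly degenerate Gaussians, all with nonzero means.

Project onto a direction that is orthogonal to none of these means, and take characteristic functions. This gives
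$$e^{-\sigma^2u^2/2}=\sum_hw_h\,e^{\sqrt{-1}\,\xi_hu-\sigma_h^2u^2/2}\qquad(u\in\mathbb R),$$
with every $\xi_h\ne0$. Exponentials of distinct polynomials with zero constant term are linearly independent, so this is impossible. The claim follows.

On the event (11), Pinsker's inequality bounds the Kullback–Leibler divergence below by $2\gamma^2$. Taking expectations proves Proposition 2 with $\delta_H=\gamma^2$. ∎
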